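# A short proof of asymptotic normality for the extended cross-data-matrix correlation statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the extended cross-data-matrix statistic of Yata and Aoshima for testing the correlation between a $p$-variate vector and a scalar from $n$ observations. They showed that it is asymptotically normal as $p\to\infty$ and $n\to\infty$ under a linear model with independent components and bounded fourth moments, a trace condition on the covariance matrix, and a local-alternative condition. We give a short, self-contained proof of that theorem, with no restriction on $p/n$. The proof rests on one variance inequality for quadratic forms. It needs no martingale limit theorem and no moment of the kernel beyond the second. We also show that independence of the components may be replaced by that inequality, and that the scalar may depend nonlinearly on the vector if its kurtosis is bounded.

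*Keywords:* Cross-data-matrix methodology; Degenerate U-statistic; HDLSS; Quadratic form; Stein–Tikhomirov method.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, the sample covariance matrix is singular, and tests are often built from unbiased estimators of squared Euclidean norms. Bai and Saranadasa [2] and Chen and Qin [3] took this approach for mean vectors, and Zhong and Chen [17] took it for regression coefficients. For correlations, Aoshima and Yata [1] used a single split of the sample. Yata and Aoshima [15] reduced the variance by letting the split vary with the pair of observations. They called this the extended cross-data-matrix (ECDM) methodology, and their main theorem is the asymptotic normality of the resulting statistic. Later, they treated two blocks of variables in [16].

The leading term of such a statistic is a degenerate U-statistic whose kernel changes with $n$. Hall [6] and de Jong [4] gave central limit theorems for such U-statistics. Peng and Schick [11] and Xu et al. [14] studied inner-product kernels in increasing dimension. Döbler and Peccati [5] and Liu [9] obtained error bounds by Stein's method. We use none of these results, and instead argue directly with the characteristic function.

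Let $(x_j^T,y_j)^T$, $j=1,\dots,n$, be i.i.d., where $x_j\in\mathbb R^p$, $y_j\in\mathbb R$ and $n\ge4$. Our $y_j$ is written $x_{j(*)}$ in [15]. Put
$$E(x_j)=\mu,\quad \mathrm{Var}(x_j)=\Sigma\neq O,\quad E(y_j)=\mu_*,\quad \mathrm{Var}(y_j)=\sigma_*^2\in(0,\infty),\quad \mathrm{Cov}(x_j,y_j)=\sigma .$$
The hypotheses of interest are
$$H_0:\sigma=0\quad\text{vs.}\quad H_1:\sigma\ne0. \tag{1}$$
We write $\lambda_1$ for the largest eigenvalue of $\Sigma$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken along an arbitrary sequence of models with $p\to\infty$ and $n\to\infty$.

The model of [15] is
$$x_j=\Gamma w_j+\mu, \tag{2}$$
$$y_j=\sum_{i=1}^rc_iw_{ij}+c_*w_{j*}+\mu_* . \tag{3}$$
Here, $\Gamma$ is a $p\times r$ matrix with $\Gamma\Gamma^T=\Sigma$, $w_j=(w_{1j},\dots,w_{rj})^T$, and $\sum_ic_i^2+c_*^2=\sigma_*^2$. The vectors $(w_j^T,w_{j*})^T$ are i.i.d. with mean zero and identity covariance matrix. The assumptions of [15] are the following:

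**(A-i)** $w_{1j},\dots,w_{rj}$ are independent and have uniformly bounded fourth moments.

**(A-ii)** $\mathrm{tr}(\Sigma^4)/\mathrm{tr}(\Sigma^2)^2\to0$.

**(A-iii)** $w_{j*}$ is independent of $w_j$ and has a bounded fourth moment.

**(A-iv)** $n\|\sigma\|^2=O\{\sigma_*^2\,\mathrm{tr}(\Sigma^2)^{1/2}\}$.

**Remark 1.** In [15], (A-iv) appears in the equivalent form $\liminf\sigma_*^2\mathrm{tr}(\Sigma^2)^{1/2}/(n\|\sigma\|^2)>0$ when $\sigma\ne0$. That paper also assumes $\mathrm{tr}(\Sigma)=O(p)$, which we do not use.

In Section 2, we recall the ECDM statistic, state the theorem of [15] together with the more general form that our proof yields, and compare the proofs. The complete proof is in Appendix A.

## 2. Test statistic for high-dimensional correlations

### 2.1. The ECDM statistic

Put $n_{(1)}=\lceil n/2\rceil$, $n_{(2)}=n-n_{(1)}$ and $m=n(n-1)/2$. For each pair $i<j$, fix a nonrandom partition of $\{1,\dots,n\}$ into two sets $V_{1,ij}$ and $V_{2,ij}$ such that
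$$i\in V_{1,ij},\qquad j\in V_{2,ij},\qquad \#(V_{l,ij})=n_{(l)},\quad l=1,2. \tag{4}$$
Let $\bar x_{l,ij}$ and $\bar y_{l,ij}$ be the sample means over $V_{l,ij}$. The ECDM estimator of $\|\sigma\|^2$ is
$$\widehat T_n=\frac{u_n}{m}\sum_{i<j}(x_i-\bar x_{1,ij})^T(x_j-\bar x_{2,ij})(y_i-\bar y_{1,ij})(y_j-\bar y_{2,ij}), \tag{5}$$
where $u_n=n_{(1)}n_{(2)}/\{(n_{(1)}-1)(n_{(2)}-1)\}$.

**Remark 2.** Yata and Aoshima [15] choose cyclic intervals that depend only on $i+j$, so that (5) can be computed in $O(n^2p)$ operations. Their choice satisfies (4), and we use nothing else about it.

### 2.2. Asymptotic distribution of $\widehat T_n$

The following is Theorem 2.1 of [15]. We write $\Rightarrow$ for convergence in distribution.

**Theorem 2.1 (Yata and Aoshima).** *Assume (2), (3) and (A-i) to (A-iv). Then, as $p\to\infty$ and $n\to\infty$,*
$$\frac{\widehat T_n-\|\sigma\|^2}{\sqrt{\mathrm{Var}(\widehat T_n)}}\Rightarrow N(0,1). \tag{6}$$

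Apart from (2) and (A-ii), our proof uses only two consequences of these assumptions:

**(B-i)** There is a constant $K$, not depending on $p$ or $n$, such that $E\{(y_j-\mu_*)^4\}\le K\sigma_*^4$ and
$$\mathrm{Var}(w_j^TMw_j)\le K\|M\|_F^2\quad\text{for every symmetric }r\times r\text{ matrix }M .$$

**(B-ii)** $n\lambda_1\|\sigma\|^2/\{\sigma_*^2\,\mathrm{tr}(\Sigma^2)\}\to0$.

Thus we prove Theorem 2.1 in the following form, in which (3) is not assumed.

**Theorem 2.2.** *Assume (2), (A-ii), (B-i) and (B-ii). Then, as $p\to\infty$ and $n\to\infty$, (6) holds and*
$$\mathrm{Var}(\widehat T_n)=\frac{2\sigma_*^4\,\mathrm{tr}(\Sigma^2)}{n^2}\{1+o(1)\}. \tag{7}$$

**Remark 3.** Remark 2 of [15] allows independence to be replaced by factorization of mixed moments up to total order eight. That version is also covered, because our verification of (B-i) uses factorization only up to total order four.

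**Remark 4.** Under (A-ii), condition (B-ii) is weaker than (A-iv). For example, when $\Sigma=I_p$, (A-iv) requires $\|\sigma\|^2/\sigma_*^2=O(p^{1/2}/n)$, whereas (B-ii) requires $\|\sigma\|^2/\sigma_*^2=o(p/n)$.

### 2.3. Comparison of proofs

Let $\xi_j=(y_j-\mu_*)(x_j-\mu)-\sigma$. The leading term of $\widehat T_n-\|\sigma\|^2$ is the U-statistic with kernel $\xi_i^T\xi_j$. This kernel contains the squares of the components of $w_j$, so under (A-i) it may have no finite moment beyond the second. Hall's theorem [6] needs a fourth moment of the kernel, and Corollary 2.6 of Xu et al. [14] needs a moment of order $2+\delta$. Hence neither applies to it directly.

The proof in [15] expands $\xi_j$ in coordinates, removes the squares, and derives an expansion of $\mathrm{Var}(\widehat T_n)$. It then bounds the fourth moment of the remaining kernel, which involves mixed moments of total order eight in each observation. Finally, it estimates the covariances of squared martingale differences and applies the central limit theorem of McLeish [10]. The only other proof known to us is that of the two-block theorem in [16]. It starts from a similar coordinate expansion and assumes factorization of moments up to order eight.

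Our proof replaces these calculations by three steps.

1. The effect of all the sample means in (5) is bounded at once by a sum of squared deterministic coefficients (Lemma A.2). The bound is in $L^2$, so no separate variance expansion is needed.
2. After normalization, the quadratic forms in $x_j$ that occur in the proof are close to $1$ in $L^2$. By Schwarz's inequality, they may be replaced by $1$ even when multiplied by $y_j^2$, however $y_j$ depends on $x_j$ (Lemmas A.1 and A.3). This removes both the coordinate expansion and the eighth-order moments.
3. Leaving out one observation shows that the characteristic function $\varphi$ of the leading term satisfies $\varphi'(t)+t\varphi(t)\to0$. This takes the place of the martingale theorem.

The tools are classical. The reduction to a degenerate U-statistic is also the plan of [15], and the orthogonality in the first step goes back to Hoeffding [7, 8]. The variance formula for quadratic forms is standard in models such as that of [2]. The differential equation is the method of Stein [12] and Tikhomirov [13]. Lemma A.3 is a version, for a single observation, of the usual conditional variance and Lindeberg conditions; compare [11, 15]. Our contribution is the coefficient bound in the first step and the verification of those two conditions by the second step. The only limit theorem that we quote is Lévy's continuity theorem.

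## Appendix A.

The assumptions and conclusions of Theorem 2.2 are unchanged when $x_j$ and $y_j$ are translated or multiplied by positive constants. Until the end of its proof, we work under its assumptions and take
$$\mu=0,\qquad\mu_*=0,\qquad\sigma_*^2=1,\qquad\|\Sigma\|_F=1 .$$
Then $\lambda_1\le\mathrm{tr}(\Sigma^4)^{1/4}\to0$, $n\lambda_1\|\sigma\|^2\to0$ and $E(y_j^4)\le K$. We omit the subscript for a generic observation, and put
$$\xi_j=y_jx_j-\sigma,\qquad A=\mathrm{Var}(\xi),\qquad Q=m^{-1/2}\sum_{i<j}\xi_i^T\xi_j .$$
Apply (B-i) with $M=\Gamma^TB\Gamma$ and with $M=\Gamma^Taa^T\Gamma$. Since $\|\Gamma\|^2=\lambda_1$, we obtain, for every symmetric matrix $B$ and every vector $a$,
$$\mathrm{Var}(x^TBx)\le K\lambda_1^2\|B\|_F^2,\qquad E\{(a^Tx)^4\}\le(K+1)(a^T\Sigma a)^2. \tag{A.1}$$

**Lemma A.1.** *We have $\|\sigma\|^2\le\lambda_1$. For both $B=\Sigma$ and $B=A$,*
$$\|B\|=O(\lambda_1),\qquad\|B\|_F\to1,\qquad E\big|y^2(x^TBx-1)\big|\to0. \tag{A.2}$$

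*Proof of Lemma A.1.* The first claim follows from $\|\sigma\|^2=E(y\,\sigma^Tx)\le\lambda_1^{1/2}\|\sigma\|$. Let $D=E\{(y^2-1)xx^T\}$. By Schwarz's inequality and (A.1),
$$\|D\|_F^2=\mathrm{Cov}(y^2,x^TDx)\le K\lambda_1\|D\|_F .$$
Since $A=\Sigma+D-\sigma\sigma^T$, it follows that $\|A-\Sigma\|_F\le(K+1)\lambda_1$. This gives the first two parts of (A.2), and also $E(x^TBx)=\mathrm{tr}(B\Sigma)\to1$. Hence $x^TBx\to1$ in $L^2$ by (A.1), and Schwarz's inequality gives the third part. $\square$

**Lemma A.2.** *We have*
$$E\big[\{m^{1/2}(\widehat T_n-\|\sigma\|^2)-Q\}^2\big]=O(n^{-1}+n\lambda_1\|\sigma\|^2)\to0 .$$

*Proof of Lemma A.2.* Let $\delta_{kl}$ be Kronecker's delta and $I(\cdot)$ the indicator function. For each pair $i<j$, define $a,b\in\mathbb R^n$ by
$$a_k=\frac{\delta_{ik}-I(k\in V_{1,ij})/n_{(1)}}{(1-1/n_{(1)})^{1/2}},\qquad b_k=\frac{\delta_{jk}-I(k\in V_{2,ij})/n_{(2)}}{(1-1/n_{(2)})^{1/2}},$$
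where the dependence on $(i,j)$ is suppressed. By (4), these are unit vectors with disjoint supports. Moreover, $|a_k-\delta_{ik}|$ and $|b_k-\delta_{jk}|$ are at most $\{n_{(2)}(n_{(2)}-1)\}^{-1/2}\le4/n$.

Let $z_{kl}=y_lx_k-\delta_{kl}\sigma$, so that $z_{kk}=\xi_k$. Then (5) reads
$$m\widehat T_n=\sum_{i<j}\Big(\sigma+\sum_{k,l}a_ka_lz_{kl}\Big)^T\Big(\sigma+\sum_{k',l'}b_{k'}b_{l'}z_{k'l'}\Big).$$
Therefore
$$m(\widehat T_n-\|\sigma\|^2)-m^{1/2}Q=\sum_{k,l,k',l'}\theta_{klk'l'}\,z_{kl}^Tz_{k'l'}+\sum_{k,l}\eta_{kl}\,\sigma^Tz_{kl}, \tag{A.3}$$
where
$$\theta_{klk'l'}=\sum_{i<j}(a_ka_lb_{k'}b_{l'}-\delta_{ik}\delta_{il}\delta_{jk'}\delta_{jl'}),\qquad\eta_{kl}=\sum_{i<j}(a_ka_l+b_kb_l).$$

We first bound the coefficients. Expand each product about the Kronecker deltas, bound each deviation by $4/n$, and extend the sums to all $(i,j)$. Since $\sum_i(\delta_{ik}+4/n)(\delta_{il}+4/n)=\delta_{kl}+24/n$, we get
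$$|\theta_{klk'l'}|\le\Big(\delta_{kl}+\frac{24}n\Big)\Big(\delta_{k'l'}+\frac{24}n\Big)-\delta_{kl}\delta_{k'l'},\qquad|\eta_{kl}|\le2n\Big(\delta_{kl}+\frac{24}n\Big).$$
Hence $\sum\theta_{klk'l'}^2=O(n)$ and $\sum\eta_{kl}^2=O(n^3)$.

Next, we consider the random factors. Because the supports are disjoint, only terms with $\{k,l\}\cap\{k',l'\}=\emptyset$ occur in the first sum of (A.3). In those terms $z_{kl}$ and $z_{k'l'}$ are independent. The vector $z_{kl}$ has mean zero, and its covariance matrix is $A$ if $k=l$ and $\Sigma$ otherwise. Thus (A.2) gives, uniformly in these indices,
$$E\{(z_{kl}^Tz_{k'l'})^2\}=\mathrm{tr}\{\mathrm{Var}(z_{kl})\mathrm{Var}(z_{k'l'})\}=O(1),\qquad E\{(\sigma^Tz_{kl})^2\}=O(\lambda_1\|\sigma\|^2).$$

Each term in (A.3) vanishes when any one of the observations involved in it is integrated out. So two terms are orthogonal unless they involve the same set of observations. In either sum, at most $4^4$ terms share a given set. The second moment of (A.3) is therefore
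$$O\Big(\sum\theta_{klk'l'}^2+\lambda_1\|\sigma\|^2\sum\eta_{kl}^2\Big)=O(n+n^3\lambda_1\|\sigma\|^2).$$
Dividing by $m$ completes the proof. $\square$

**Lemma A.3.** *Let $s=(n-1)^{-1/2}\sum_{i<n}\xi_i$, $\zeta=s^T\xi_n$, $h=(2/n)^{1/2}$ and $\varepsilon=\min(1,h|\zeta|)$. Then*

(i) $E|s^TBs-1|\to0$ *for both $B=\Sigma$ and $B=A$;*

(ii) $E(\zeta^2\varepsilon)\to0$.

*Proof of Lemma A.3.* For (i), write
$$s^TBs=\frac1{n-1}\sum_{i<n}y_i^2+\frac1{n-1}\sum_{i<n}(\xi_i^TB\xi_i-y_i^2)+\frac2{n-1}\sum_{i<j<n}\xi_i^TB\xi_j .$$
The first term has mean $1$ and variance at most $K/(n-1)$. The second tends to $0$ in $L^1$ by Lemma A.1, because
$$\xi^TB\xi-y^2=y^2(x^TBx-1)-2\sigma^TB\xi-\sigma^TB\sigma$$
and $E\{(\sigma^TB\xi)^2\}=\sigma^TBAB\sigma\to0$. The third has orthogonal summands, so its second moment is at most $2\,\mathrm{tr}(BABA)\le2\|B\|^2\|A\|_F^2\to0$.

For (ii), let $v=s^Tx_n$. Since $\zeta=y_nv-s^T\sigma$ and $E\{(s^T\sigma)^2\}=\sigma^TA\sigma\to0$, it suffices to show that $E(y_n^2v^2\varepsilon)\to0$. For any fixed $L>0$,
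$$E(y_n^2v^2\varepsilon)\le L\,E(v^2\varepsilon)+E\{y_n^2I(y_n^2>L)v^2\}. \tag{A.4}$$

For the first term, condition on $s$ and use Schwarz's inequality and (A.1). As $\varepsilon\le1$ and $E(\varepsilon^2)\le h^2E(\zeta^2)=h^2\|A\|_F^2\to0$, part (i) gives
$$\frac{E(v^2\varepsilon)}{(K+1)^{1/2}}\le E\big[s^T\Sigma s\,\{E(\varepsilon^2\mid s)\}^{1/2}\big]\le E|s^T\Sigma s-1|+\{E(\varepsilon^2)\}^{1/2}\to0 .$$

For the second term, condition on $(x_n,y_n)$ instead. Since $E(ss^T)=A$, (A.2) shows that this term equals
$$E\{y^2I(y^2>L)\,x^TAx\}=E\{y^2I(y^2>L)\}+o(1)\le K/L+o(1).$$
Hence the upper limit of (A.4) is at most $K/L$, and $L$ is arbitrary. $\square$

*Proof of Theorem 2.2.* Write $Q=Q_0+h\zeta$, where $Q_0$ collects the terms that do not involve $\xi_n$. Given the first $n-1$ observations, $Q_0$ is fixed, and $\zeta$ has mean $0$ and variance $s^TAs$.

Let $\varphi(t)=E(e^{\mathrm itQ})$. By symmetry, $E(\xi_i^T\xi_je^{\mathrm itQ})$ is the same for all $m$ pairs $i<j$, and $h\zeta$ accounts for $n-1=h^2m$ of these pairs. Hence
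$$\varphi'(t)=\mathrm iE(Qe^{\mathrm itQ})=\frac{\mathrm i}hE(\zeta e^{\mathrm itQ})=\frac{\mathrm i}hE\{e^{\mathrm itQ_0}\zeta(e^{\mathrm ith\zeta}-1)\}.$$
In the last expression, replace $e^{\mathrm ith\zeta}-1$ by $\mathrm ith\zeta$, using $|e^{\mathrm iu}-1-\mathrm iu|\le\min(2|u|,u^2)$. The result is
$$-tE(e^{\mathrm itQ_0}\zeta^2)=-tE(e^{\mathrm itQ_0}s^TAs).$$
Then replace $s^TAs$ by $1$, and finally $Q_0$ by $Q$. Adding the three errors, we obtain
$$|\varphi'(t)+t\varphi(t)|\le(2|t|+t^2)E(\zeta^2\varepsilon)+|t|\,E|s^TAs-1|+t^2hE|\zeta| .$$
By Lemma A.3 and $E|\zeta|\le\|A\|_F=O(1)$, the right-hand side tends to $0$ uniformly for bounded $t$. Therefore
$$e^{t^2/2}\varphi(t)-1=\int_0^te^{u^2/2}\{\varphi'(u)+u\varphi(u)\}\,du\to0$$
for every $t$, and $Q\Rightarrow N(0,1)$ by Lévy's continuity theorem.

The summands of $Q$ are centered and orthogonal, so $\mathrm{Var}(Q)=\|A\|_F^2\to1$. Lemma A.2 now gives both
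$$m^{1/2}(\widehat T_n-\|\sigma\|^2)\Rightarrow N(0,1)\qquad\text{and}\qquad m\,\mathrm{Var}(\widehat T_n)\to1 .$$
These imply (6) and, after undoing the normalization, (7). $\square$

*Proof of Theorem 2.1.* We check (B-i) and (B-ii) on the original scale. By (A-i) and (A-iii), the entries of $\omega=(w_1^T,w_{1*})^T$ are independent and standardized, with fourth moments at most some constant $K_0\ge2$. The variables $\omega_k^2-1$ and $\omega_k\omega_l$ $(k<l)$ are mutually orthogonal. Thus, for every symmetric $M$,
$$\mathrm{Var}(\omega^TM\omega)=\sum_kM_{kk}^2\mathrm{Var}(\omega_k^2)+2\sum_{k\ne l}M_{kl}^2\le K_0\|M\|_F^2 .$$
Taking $M$ with zero last row and column gives the variance inequality in (B-i). Taking $M=cc^T$ with $c=(c_1,\dots,c_r,c_*)^T$ gives $E\{(y_1-\mu_*)^4\}\le(K_0+1)\sigma_*^4$. So (B-i) holds with $K=K_0+1$.

By (A-iv) and (A-ii),
$$\frac{n\lambda_1\|\sigma\|^2}{\sigma_*^2\,\mathrm{tr}(\Sigma^2)}\le\frac{n\|\sigma\|^2}{\sigma_*^2\,\mathrm{tr}(\Sigma^2)^{1/2}}\Big\{\frac{\mathrm{tr}(\Sigma^4)}{\mathrm{tr}(\Sigma^2)^2}\Big\}^{1/4}\to0,$$
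which is (B-ii). The claim follows from Theorem 2.2. $\square$
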